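# A fully Bayesian characterization of the shrinkage factor in linear mixed models with Global-Local priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear mixed models with Global-Local (GL) priors on both the random effects and the errors have been proposed to estimate the completeness of death registration. They are supported by a theorem of Fúquene-Patiño and Adair (2023) on three limits of the shrinkage factor, each computed with the regression coefficients and all scales but one held fixed. We determine these limits under the full posterior, with no assumption on the tails of the random effects or errors. For the first limit we obtain two-sided bounds, and for the other two we obtain necessary and sufficient conditions. The second limit fails for Beta-Prime priors, which corrects the earlier statement. The third can be reversed: with Laplace random effects and Half-Cauchy error scales, the shrinkage factor of an outlying country can tend to zero instead of one. We also give a condition, necessary under a weak moment assumption, that protects against any number of outlying countries, uniformly in their positions.

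**Keywords:** Global-Local priors, Unit-Level models, Shrinkage factor, Tail robustness, Posterior concentration.

## 1. Introduction

Demographic covariates predict the completeness of death registration well in most countries and poorly in a few. A country that lies far from the regression fit can be given either a large random effect or a large error variance. In the first case its estimate follows its own data, and in the second its data are discounted. When both variances have Global-Local (GL) priors, the posterior makes this choice, and it is important to know how.

The theory of GL shrinkage factors has mostly been developed for known error variances. Carvalho et al. (2010) established the tail robustness of the Horseshoe prior. Concentration inequalities were obtained by Datta and Ghosh (2013) and Ghosh et al. (2016) for normal means, and by Tang et al. (2018) for small area models. Earlier, Angers and Berger (1991) and Datta and Lahiri (1995) studied outlying groups under heavy-tailed hierarchical priors. More recently, Bhadra and Polson (2026) proved bounded influence for the Horseshoe with known sampling variances and a fixed global scale. Watakajaturaphon and Fúquene-Patiño (2026) placed GL priors on the sampling variances and bounded the corresponding shrinkage factor conditionally on the remaining parameters.

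The idea that the heavier tail absorbs a conflict goes back to Dawid (1973); see O'Hagan and Pericchi (2012) for a review. Pfeffermann (2013, Section 6.5) describes the opposite effects of heavy-tailed random effects and heavy-tailed errors in small area estimation. Results with unknown coefficients and scale, such as Gagnon (2025) for linear regression, typically assume regularly or log-regularly varying tails and a limited proportion of outliers moving at a common speed.

The closest work is Theorem 2.1 of Fúquene-Patiño and Adair (2023), hereafter FA. It states that the shrinkage factor tends to zero when the global precision of the random effects grows, and to one when either the global precision of the errors or the residual of the country grows. Each statement integrates a single local scale, so the two explanations of an outlier never compete.

Here we integrate every parameter that is not being sent to a limit, and we allow arbitrary tails. Section 2 gives the resulting form of the three statements and a version of the third that is uniform over all country means. Section 3 applies them to the priors of FA, and Section 4 discusses their scope. The proofs follow the references, in Section 5.

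## 2. Methodology

### 2.1. The linear mixed model and its priors

For groups (countries) $i=1,\dots,m$ and $j=1,\dots,n_i$, let

$$
y_{ij}=\boldsymbol x_{ij}^{\mathsf T}\boldsymbol\beta+u_i+e_{ij},\qquad e_{ij}\sim \mathrm N\Big(0,\frac1{\lambda_i\tau}\Big),\qquad u_i\sim \mathrm N\Big(0,\frac1{\omega_i\phi}\Big),\tag{2.1}
$$

with errors and random effects independent given the scales. As in FA, $\boldsymbol\beta\in\mathbb R^p$ has a flat prior and the scales are independent a priori. The global scales $\tau,\phi$ have proper Gamma priors with shapes $a_\tau,a_\phi$. The local scales follow probability measures $\lambda_i\sim\Pi_\lambda$ and $\omega_i\sim\Pi_\omega$ on $(0,\infty)$, which need not have densities. We write $\mathbb E$ for prior expectation, and $f\asymp g$ when $f/g$ lies between two positive constants.

Let $d_i=\bar y_i-\bar{\boldsymbol x}_i^{\mathsf T}\boldsymbol\beta$. Given $\boldsymbol\beta$ and the scales, the posterior mean of $u_i$ is $\gamma_id_i$, where

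$$
\gamma_i=\frac{n_i\lambda_i\tau}{n_i\lambda_i\tau+\omega_i\phi}
$$

is the shrinkage factor. A local prior has *index* $b>0$ if it has a density $\asymp x^{b-1}$ near zero. Table 1 lists the priors of FA under the names used there.

| Prior | Density, up to a constant | Index |
|---|---|---|
| Beta-Prime | $x^{b-1}(1+x)^{-a-b}$ | $b$ |
| Horseshoe (HS) | $x^{-1/2}(1+x)^{-1}$ | $1/2$ |
| Half-Cauchy | $(1+x)^{-2}$ | $1$ |
| Student-t | $x^{\nu/2-1}e^{-\nu x/2}$ | $\nu/2$ |
| Laplace (LA) | $x^{-2}e^{-1/x}$ | none |

*Table 1. Priors for the local scales.*

Let $\boldsymbol X_i$ and $\boldsymbol y_i$ be the design matrix and the responses of group $i$. We use two assumptions.

- **(A1)** $m\ge3$, the first covariate is the constant one, and every matrix $(\boldsymbol X_i,\boldsymbol y_i)$ has rank $p+1$.
- **(A2)** $a_\phi\le1/2$, and $\mathbb E\lambda^q+\mathbb E\omega^q<\infty$ for all $0<q<1/2$.

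The rank condition holds almost surely if $n_i>p$ and $\boldsymbol X_i$ has full rank. The moments in (A2) restrict large precisions, and hence only the peaks of the distributions of $u_i$ and $e_{ij}$. Their tails are unrestricted. FA take $a_\phi=10^{-10}$, and the moment condition holds throughout Table 1, provided $a\ge1/2$ in the first row.

### 2.2. The shrinkage factor under the full posterior

Put $\rho=a_\phi+(m-1)/2$ and define

$$
\Lambda(z)=\mathbb E\big[(z\omega)^{1/2}e^{-z\omega}\big],\qquad M(z)=\mathbb E\,e^{-z\lambda},
$$

$$
B_i(t)=\mathbb E\big[\lambda^{n_i/2};\,\lambda\le t^{-2}\big],\qquad U(t)=\mathbb E\big[\omega^{1/2}(1+\omega t^2)^{-\rho}\big].
$$

For $\boldsymbol t\in\mathbb R^m$, the data set $\boldsymbol y+\boldsymbol t$ is obtained by adding $t_i$ to all observations of group $i$, for each $i$. The residuals $d_i$ then refer to the shifted data. The $i$th unit vector is $\boldsymbol e_i$.

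**Theorem 2.1.** *Assume (A1), and for parts (ii) and (iii) also (A2). Fix a group $i$ and $\epsilon\in(0,1)$.*

*(i) There are constants $c,C>0$ such that, for all $\phi\ge1$,*

$$
c\,\Lambda(C\phi)\le P(\gamma_i>\epsilon\mid\phi,\boldsymbol y)\le C\,\Lambda(c\phi).
$$

*In particular, this probability tends to zero as $\phi\to\infty$ for every pair of local priors.*

*(ii) $P(\gamma_i<\epsilon\mid\tau,\boldsymbol y)\to0$ as $\tau\to\infty$ if and only if*

$$
M(2z)/M(z)\to0\qquad(z\to\infty).\tag{2.2}
$$

*If $\Pi_\lambda$ has an index, the limit inferior of this probability is positive.*

*(iii) $P(\gamma_i<\epsilon\mid\boldsymbol y+t\boldsymbol e_i)\to0$ as $|t|\to\infty$ if and only if*

$$
B_i(t)/U(t)\to0\qquad(t\to\infty).\tag{2.3}
$$

*If $\Pi_\lambda$ has index $b$ and $n_i+2b\le m-1$, then as $|t|\to\infty$*

$$
\frac{P(\gamma_i<\epsilon\mid\boldsymbol y+t\boldsymbol e_i)}{P(\gamma_i\ge\epsilon\mid\boldsymbol y+t\boldsymbol e_i)}\asymp\frac{|t|^{-n_i-2b}}{U(|t|)}.\tag{2.4}
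$$

*Proof.* See Section 5.2. ∎

In (2.3), $B_i(t)$ measures the support for explaining the shift by the error variance of group $i$. The function $U(t)$ measures the support for explaining it by the random effect, through either $\omega_i$ or $\phi$. Lowering $\phi$ affects every group, which is why $m$ enters the criterion.

### 2.3. Any number of outlying groups

We now let all groups move, with no relation among their shifts. Let $n=\min_in_i$, and write $B$ for the function $B_i$ of a group of size $n$. The relevant condition is

$$
\sup_{1\le\sigma\le t}\ \frac{\sigma B(t)}{U(t/\sigma)}\to0\qquad(t\to\infty).\tag{2.5}
$$

The variable $\sigma$ represents the spread of the other groups.

**Theorem 2.2.** *Assume (A1) and (A2).*

*(i) If (2.5) holds, then*

$$
\lim_{\delta\to0}\ \sup_{\boldsymbol t\in\mathbb R^m}P\big(\min_i\lambda_i\tau\le\delta\mid\boldsymbol y+\boldsymbol t\big)=0.\tag{2.6}
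$$

*Consequently, for every $i$ and $\epsilon\in(0,1)$, as $K\to\infty$,*

$$
\sup_{\boldsymbol t\in\mathbb R^m}P\big(\gamma_i<\epsilon,\ |d_i|>K\mid\boldsymbol y+\boldsymbol t\big)\to0,\qquad
\sup_{\boldsymbol t\in\mathbb R^m}P\big(|d_i-u_i|>K\mid\boldsymbol y+\boldsymbol t\big)\to0.\tag{2.7}
$$

*(ii) If $\mathbb E\omega^{-b}<\infty$ for some $b>1/(m-2)$, then (2.5) is also necessary for (2.6).*

*(iii) Suppose that near zero $\Pi_\omega$ has a density $\pi$ with $x\pi(x)$ nondecreasing. Then (2.5), (2.6) and the validity of (2.3) for all $i$ are equivalent.*

*Proof.* See Section 5.3. ∎

Property (2.6) says that no configuration of group means can drive an error variance to infinity. The first limit in (2.7) is the uniform, fully Bayesian form of the third statement of FA. The second says that each fitted group mean stays within a stochastically bounded distance of the observed mean. Part (iii) covers every prior in Table 1. For these priors, robustness to each single outlier implies robustness to any number of them.

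## 3. Results: the priors used for the completeness of death registration

If $\Pi_\omega$ has index $b$, then $\Lambda(z)\asymp z^{-b}$. The conditional rate $\phi^{-b}$, found by FA for Beta-Prime priors with $a,b\le1$, therefore holds under the full posterior for all $a,b>0$. For the LA prior, $\Lambda(z)=\sqrt{\pi z}\,e^{-2\sqrt z}$, so

$$
-\log P(\gamma_i>\epsilon\mid\phi,\boldsymbol y)\asymp\sqrt\phi\qquad(\phi\to\infty).
$$

The exponential rate in FA is thus a consequence of fixing the error variance.

Condition (2.2) holds for a common error scale. It also holds for the LA prior, where $\log M(z)\sim-2\sqrt z$. It fails for every Beta-Prime prior, including the Half-Cauchy.

Part (ii) of FA's theorem asserts convergence for Beta-Prime priors with $a=1$, and this assertion is incorrect even conditionally. Given $\boldsymbol\beta,\omega_i,\phi,\tau$, the precision $s=\lambda_i\tau$ has density proportional to

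$$
g_i(s)\,s^{b-1}(1+s/\tau)^{-a-b}.
$$

Here $g_i$ is the $i$th factor of the likelihood (5.2) below. It does not depend on $\tau$, and $0<g_i(s)\le Cs^{n_i/2}e^{-cs}$ under (A1). By monotone convergence, the law of $s$ tends to a law with a positive density on $(0,\infty)$. Hence the probability of $\{\gamma_i<\epsilon\}$ has a positive limit. The lower bound for $D_2$ in FA's proof omits the length of an interval of integration, which is of order $1/\tau$.

For an outlying country, the substitution $x=\omega t^2$ gives $U(t)\asymp t^{-1-2b}$ when $\Pi_\omega$ has index $b$ and $1+2b<2\rho$. For the LA prior or a common scale, $U(t)\asymp t^{-2\rho}$. Table 2 then follows from (2.4).

| Prior for $\omega_i$ | Order of the odds (2.4) | Limit of $\gamma_i$ |
|---|---|---|
| HS | $t^{-n_i}$ | $1$ |
| Student-t, fixed $\nu\le m-2$ | $t^{\nu-n_i-1}$ | $1$ if $\nu<n_i+1$; $0$ if $\nu>n_i+1$ |
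| LA or common scale | $t^{m-n_i-3+2a_\phi}$ | $0$ |

*Table 2. One country shifted by $t\to\infty$, with Half-Cauchy error scales and $n_i\le m-3$.*

The data in FA have $m=120$ and $n_i\le50$. At these sizes, LA random effects combined with Half-Cauchy error scales reverse the conclusion of the conditional theorem.

Two general guarantees follow from $t^{n_i}B_i(t)\le\Pi_\lambda((0,t^{-2}])\to0$. First, HS random effects satisfy (2.5) for every error prior, because $U(t)\asymp t^{-2}$ and $n\ge2$. Second, (2.3) holds for all pairs of priors allowed by (A2) exactly when $n_i\ge m$. Sufficiency follows from $U(t)\ge ct^{-m}$. For necessity, take $\omega\equiv1$ and a Gamma prior with shape $a_\phi$ for $\lambda$.

## 4. Concluding remarks and discussion

When both levels of a mixed model have GL priors, robustness depends on the pair of priors, the group sizes and the number of groups. Conditions (2.2), (2.3) and (2.5) are one-dimensional and can be checked before fitting. They support the HS prior for the random effects when the errors are heavy tailed.

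The limits are taken with $m$ and $n_i$ fixed, and they do not show that any country in FA's data is extreme enough for the reversal in Table 2 to occur. Assumption (A1) excludes covariates, other than the intercept, that are constant within a group. Assumption (A2) excludes Beta-Prime priors with $a<1/2$. We have not settled the necessity of (2.5) for priors covered by neither (ii) nor (iii) of Theorem 2.2.

## 5. Proof of Theorems

In this section $j$ and $l$ index groups. Positive constants $c,C$ may change from line to line. They may depend on $\boldsymbol y$, the design, the priors and $\epsilon$, but not on the scales or the shifts. Fix a compact interval $I\subset(0,\infty)$ with positive probability under both local priors.

### 5.1. Bounds for the integrated likelihood

Put $k_j=n_j-1\ge p$, $s_j=\lambda_j\tau$, $w_j=\omega_j\phi$, $|s|=\sum_js_j$ and

$$
h_j=\Big(\frac1{w_j}+\frac1{n_js_j}\Big)^{-1}=\gamma_jw_j=(1-\gamma_j)n_js_j\asymp s_j\wedge w_j.\tag{5.1}
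$$

Split $\boldsymbol\beta$ into the intercept $\alpha$ and the slopes $\vartheta\in\mathbb R^{p-1}$. Let $S_j(\vartheta)$ be the sum of squares of the regression residuals of group $j$ about their mean. It is unaffected by shifts, and (A1) gives $S_j(\vartheta)\asymp1+\|\vartheta\|^2$. After integrating the random effects, the likelihood is proportional to

$$
\prod_js_j^{k_j/2}h_j^{1/2}\exp\big\{-\tfrac12\big(s_jS_j(\vartheta)+h_jd_j^2\big)\big\}.\tag{5.2}
$$

Let $L$ be the integral of (5.2) over $\boldsymbol\beta$ for the data $\boldsymbol y+\boldsymbol t$. Up to normalization, $L$ is the posterior density of the scales with respect to their prior. Define

$$
\ell(s)=\frac{\prod_js_j^{k_j/2}}{|s|^{(p-1)/2}},\qquad G(h)=\Big(\frac{\prod_jh_j}{\sum_jh_j}\Big)^{1/2},\qquad R(h,\boldsymbol t)=\min_\alpha\sum_jh_j(t_j-\alpha)^2 .
$$

**Lemma 5.1.** *Uniformly in the scales and in $\boldsymbol t$,*

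$$
c\,\ell(s)G(h)e^{-C(|s|+R(h,\boldsymbol t))}\le L\le C\,\ell(s)G(h)e^{-c(|s|+R(h,\boldsymbol t))}.
$$

*Proof.* Write $d_j=t_j+\mu_j(\vartheta)-\alpha$, where $\boldsymbol\mu$ is affine in $\vartheta$. Integration over $\alpha$ gives $\sqrt{2\pi}\,G(h)e^{-A/2}\prod_js_j^{k_j/2}$, with

$$
A=\sum_js_jS_j(\vartheta)+R(h,\boldsymbol t+\boldsymbol\mu(\vartheta)).
$$

The function $R(h,\cdot)^{1/2}$ is a seminorm, and $R(h,\boldsymbol\mu(\vartheta))\le C|s|(1+\|\vartheta\|^2)\le CA$. The triangle inequality in both directions yields

$$
A\asymp|s|(1+\|\vartheta\|^2)+R(h,\boldsymbol t).\tag{5.3}
$$

Integrating over $\vartheta$ finishes the proof. ∎

Since $G(h)^{-2}=\sum_l\prod_{j\ne l}h_j^{-1}$, the function $G$ is nondecreasing in each coordinate. For every $l$,

$$
G(h)\le\prod_{j\ne l}h_j^{1/2},\qquad \ell(s)\le s_l^{(k_l-p+1)/2}\prod_{j\ne l}s_j^{k_j/2},\tag{5.4}
$$

and all exponents here are at least $1/2$. Hence $0<L\le C$, and all the posteriors considered are proper.

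We also use $G$ for vectors of length $r=m-1$. For any length $r$, the inequality of arithmetic and geometric means gives $G(h)\le\prod_jh_j^{(r-1)/(2r)}$. Thus $\mathbb EG(\lambda)$ and $\mathbb EG(\omega)$ are finite under (A2).

The function $U$ is nonincreasing and $t^{2\rho}U(t)$ is nondecreasing. Under (A2) this gives $U(t)\ge ct^{-2\rho}\ge ct^{-m}$ for $t\ge1$. For fixed $x_0>0$, the contribution of $\{\omega>x_0\}$ to $U(t)$ is $O(t^{-2\rho})$. Finally, we often use

$$
\int_0^1x^{\rho-1}e^{-xv}\,dx\asymp(1+v)^{-\rho},\qquad v\ge0.\tag{5.5}
$$

### 5.2. Proof of Theorem 2.1

**Part (i).** Here $\boldsymbol t=0$ and $\phi\ge1$. We have $L\ge c$ when all local scales lie in $I$ and $\tau\in[1,2]$. Therefore $\mathbb E[L\mid\phi]\asymp1$.

Lemma 5.1 and (5.4) with $l\ne i$ give $L\le Cw_i^{1/2}e^{-cs_i}$. On $\{\gamma_i>\epsilon\}$ we have $s_i\ge cw_i$, which proves the upper bound.

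For the lower bound, fix $\omega_i$. Require all other local scales to lie in $I$, and require $0\le\tau-K(1+w_i)\le1$. For a large constant $K$ this forces $\gamma_i>\epsilon$, and the event has prior probability at least $ce^{-Cw_i}$. On it, $s_j\asymp1+w_i$ for all $j$, $h_i\ge\epsilon w_i$, and $h_j\ge c$ for $j\ne i$. Thus $\ell(s)\ge c$ and $G(h)\ge c(w_i\wedge1)^{1/2}$, so $L\ge cw_i^{1/2}e^{-Cw_i}$. Averaging over $\omega_i$ proves the lower bound. Dominated convergence gives $\Lambda(z)\to0$.

**Part (ii).** Again $\boldsymbol t=0$. Let $M_r(z)=\mathbb E[\lambda^re^{-z\lambda}]$, and let $T_{r,z}$ be the probability measure $\lambda^re^{-z\lambda}\Pi_\lambda(d\lambda)/M_r(z)$. The ratio $M_r(2z)/M_r(z)$ is the mean of $e^{-z\lambda}$ under $T_{r,z}$.

*Sufficiency.* Given the scales, $\boldsymbol\beta$ is normal. Its mean $(\hat\alpha,\hat\vartheta)$ is bounded uniformly in the scales: $\hat\vartheta$ minimizes $A$ and is bounded by (5.3), and $\hat\alpha$ is a weighted average of the $\mu_j(\hat\vartheta)$. Its precision matrix dominates the matrix of the quadratic part of $s_jS_j$, which has rank $p-1$. It also dominates that of $h_jd_j^2$, which has rank one. Taking traces,

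$$
E(S_j\mid s,w,\boldsymbol y)\le C+\frac{p-1}{s_j},\qquad E(d_j^2\mid s,w,\boldsymbol y)\le C+\frac1{h_j}.\tag{5.6}
$$

Since $\partial h_j/\partial s_j=n_j\gamma_j^2$, there is a constant $C_0>0$ with

$$
\frac{\partial\log L}{\partial s_j}=\frac12E\Big[\frac{k_j}{s_j}-S_j+n_j\gamma_j^2\Big(\frac1{h_j}-d_j^2\Big)\,\Big|\,s,w,\boldsymbol y\Big]\ge-C_0 .
$$

Given the other scales, $\lambda_j$ thus has a nondecreasing density with respect to $T_{0,C_0\tau}$, so it is stochastically larger than that law. By Markov's inequality and (2.2), for every $K$,

$$
P(s_j\le K\mid\tau,\boldsymbol y)\le e^{C_0K}\frac{M(2C_0\tau)}{M(C_0\tau)}\to0 .
$$

All $s_j$ therefore tend to infinity in posterior probability, and (5.6) shows that $\vartheta$ is tight as $\tau\to\infty$.

Given $(\vartheta,s)$, the density of $w$ with respect to its prior is proportional to $G(h)e^{-R(h,\boldsymbol\mu(\vartheta))/2}$. This is at most the integrable function $G(w)$. If $\|\vartheta\|\le K$ and $\min_js_j\ge1$, restricting $w$ to a fixed compact set shows that the normalizing constant is at least some $c_K>0$. Hence $w_i$ is tight, $w_i/s_i\to0$ and $\gamma_i\to1$.

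*Necessity.* Suppose (2.2) fails, and take $r=\max_jn_j/2$. The identity $M(z)=\Gamma(r)^{-1}\int_0^\infty v^{r-1}M_r(z+v)\,dv$ implies

$$
\frac{M(2z)}{M(z)}\le2^r\sup_{z'\ge z}\frac{M_r(2z')}{M_r(z')}.
$$

So there are $\eta>0$ and an unbounded set $\mathcal Z$ on which $M_r(2z)/M_r(z)\ge2\eta$. For $z\in\mathcal Z$ this gives $T_{r,z}\{z\lambda\le\log(1/\eta)\}\ge\eta$.

Let $S_*=\min_{j,\vartheta}S_j(\vartheta)>0$ and $\tau=2z/S_*$. Given $(\boldsymbol\beta,w)$, the $\lambda_j$ are independent. Their densities with respect to $T_{r,z}$ are proportional to

$$
s_j^{n_j/2-r}(1-\gamma_j)^{1/2}\exp\big\{-\tfrac12s_j(S_j-S_*)-\tfrac12h_jd_j^2\big\},
$$

which is nonincreasing in $\lambda_j$. With $K=2\log(1/\eta)/S_*$, we obtain $P(\max_js_j\le K\mid\tau,\boldsymbol y)\ge\eta^m$.

For such $s$, Lemma 5.1 gives $L\le C\ell(s)G(s)$ for all $w$. If $\min_jw_j$ exceeds a sufficiently large constant, then all $\gamma_j<\epsilon$ and $L\ge c\ell(s)G(s)$. This event has a fixed positive prior probability. Hence $P(\gamma_i<\epsilon\mid\tau,\boldsymbol y)\ge c\eta^m$ for $z\in\mathcal Z$.

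If $\Pi_\lambda$ has index $b$, then $M_r(z)\asymp z^{-r-b}$ for $z\ge1$, and we may take $\mathcal Z=[1,\infty)$.

**Part (iii).** Let $H=\sum_{j\ne i}h_j$ and $g=h_iH/(h_i+H)\asymp h_i\wedge H$. Then

$$
R(h,t\boldsymbol e_i)=gt^2,\qquad G(h)=g^{1/2}G(h_{-i}),
$$

where the subscript $-i$ deletes coordinate $i$. The bounds in Lemma 5.1 are even in $t$, so assume $t\ge1$. Put

$$
N_0=\mathbb E[L;\gamma_i<\epsilon],\qquad N_1=\mathbb E[L;\gamma_i\ge\epsilon],\qquad B_i^*(t)=\mathbb E\big[\lambda^{n_i/2}(1+\lambda t^2)^{-\rho_i}\big],
$$

where $\rho_i=a_\tau+(n_i+m-2)/2>\max(\rho,n_i/2)$. We claim that

$$
N_1\asymp U(t),\qquad cB_i(t)\le N_0\le CB_i^*(t)+J(t),\tag{5.7}
$$

where $J(t)=o(U(t))$ and $J(t)=O(t^{1-m})$.

*Lower bounds.* Let $K$ be a large constant. Restrict to $\omega_i\le\max I$, $\phi\le1$ and $\tau\in[K,K+1]$, with all other local scales in $I$. Then $\gamma_i\ge\epsilon$ and $L\ge c\phi^{(m-1)/2}\omega_i^{1/2}e^{-Ct^2\phi\omega_i}$. By (5.5),

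$$
N_1\ge c\,\mathbb E\big[\omega^{1/2}(1+\omega t^2)^{-\rho};\,\omega\le\max I\big]\ge cU(t).
$$

The last step holds because the retained part of $U(t)$ is at least $ct^{-2\rho}$ and the omitted part is $O(t^{-2\rho})$.

Next restrict to $\lambda_i\le t^{-2}$, $\tau\in[1,2]$ and $\phi\in[K,K+1]$, with all other local scales in $I$. Then $\gamma_i<\epsilon$, $g\asymp\lambda_i$ and $L\ge c\lambda_i^{n_i/2}$. Hence $N_0\ge cB_i(t)$.

*Upper bounds on $\{h_i\le H\}$.* Here $g\asymp h_i$. By (5.1) and (5.4),

$$
L\le\begin{cases}C\,G(\omega_{-i})\,\phi^{(m-2)/2}w_i^{1/2}e^{-ct^2w_i},&\gamma_i\ge\epsilon,\\[2pt] C\,G(\lambda_{-i})\,\tau^{(m-2)/2}s_i^{n_i/2}e^{-ct^2s_i},&\gamma_i<\epsilon.\end{cases}
$$

Integration against the Gamma prior of $\phi$ gives

$$
\mathbb E\big[\phi^{(m-2)/2}w_i^{1/2}e^{-ct^2w_i}\big]\le CU(t).\tag{5.8}
$$

So the first case contributes at most $CU(t)$ to $N_1$. Integrating $\tau$ in the same way, the second contributes at most $CB_i^*(t)$ to $N_0$.

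*Upper bounds on $\{h_i>H\}$.* Let $J(t)$ be the contribution of this region to $N_0$. Here

$$
L\le C\ell(s)e^{-c|s|}\prod_{j\ne i}h_j^{1/2}e^{-ct^2h_j}\le Ct^{1-m},
$$

so $J(t)=O(t^{1-m})$.

Suppose first that $\gamma_j\le1/2$ for some $j\ne i$. Then $s_j\le h_j\le H$. Since $\ell(s)e^{-c|s|}\le Cs_j^{1/2}$, we get $t^mL\le C(t^2H)^{m/2}e^{-ct^2H}$. By dominated convergence, this case contributes $o(t^{-m})=o(U(t))$ to both $N_0$ and $N_1$.

In the remaining case $L\le CY$, where $Y=\prod_{j\ne i}w_j^{1/2}e^{-ct^2w_j}$. With $\omega_*=\max_{j\ne i}\omega_j$, integration of $\phi$ gives

$$
\mathbb EY\le C\,\mathbb E\Big[(1+t^2\omega_*)^{-\rho}\prod_{j\ne i}\omega_j^{1/2}\Big]\le CU(t).
$$

Indeed, if $\omega_*>1$ the integrand is at most $t^{-2\rho}$. Otherwise it is at most $\omega_j^{1/2}(1+t^2\omega_j)^{-\rho}$ for any fixed $j\ne i$. This completes the bound on $N_1$.

On $\{\gamma_i<\epsilon\}$ we have $\phi\ge cs_i/\omega_i$, and $s_i/\omega_i$ is independent of $Y$ a priori. Thus, for every $\delta>0$,

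$$
\mathbb E[Y;\gamma_i<\epsilon]\le CU(t)\,\mathbb E\mathbf 1\{cs_i/\omega_i<\delta\}+\mathbb E[Y;\phi\ge\delta].
$$

Bound $m-2$ factors of $Y$ by $C/t$ and apply (5.8) to the remaining one. This shows that the last term is at most $C(\delta t^2)^{-(m-2)/2}U(t)$. Letting $t\to\infty$ and then $\delta\to0$ gives $J=o(U)$, and (5.7) is proved.

*Conclusion.* The probability in (iii) tends to zero exactly when $N_0/N_1\to0$. By (5.7), condition (2.3) is necessary. For sufficiency we show that it implies $B_i^*=o(U)$, by a truncation of the kind used for Breiman's (1965) lemma. Fubini's theorem gives

$$
B_i^*(t)=\rho_i\int_0^\infty(1+x)^{-\rho_i-1}B_i(t/\sqrt x)\,dx .
$$

Given $\eta>0$, choose $t_0$ such that $B_i\le\eta U$ on $[t_0,\infty)$. For $x\le t^2/t_0^2$, use $B_i(t/\sqrt x)\le\eta(1\vee x)^\rho U(t)$. For larger $x$, use $B_i(t/\sqrt x)\le t^{-n_i}x^{n_i/2}$. Since $\rho_i>\max(\rho,n_i/2)$,

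$$
B_i^*(t)\le C\eta U(t)+O(t^{-2\rho_i})=(C\eta+o(1))U(t),
$$

with $C$ independent of $\eta$. This proves sufficiency.

Finally, suppose $\Pi_\lambda$ has index $b$ and $n_i+2b\le m-1$. Since $m-1<2\rho_i$, we have $B_i(t)\asymp B_i^*(t)\asymp t^{-n_i-2b}$ for large $t$. Also $J(t)=O(t^{-n_i-2b})$, so (2.4) follows from (5.7). ∎

### 5.3. Proof of Theorem 2.2

Since $\rho\le m/2$, we can fix $q<1/2$ with $q\ge(m-1)/(2m)$ and $a_\tau+mq>\rho$. Put

$$
\hat\omega=\omega\wedge1,\qquad\chi(\lambda)=\lambda^{(n-1)/2}\wedge\lambda^q,\qquad\psi(h,v)=h^{1/2}e^{-hv^2},\qquad f(v)=\mathbb E\psi(\hat\omega,v).
$$

Let $\hat U$ be defined as $U$ with $\hat\omega$ in place of $\omega$. On $[1,\infty)$ both functions are at least $ct^{-2\rho}$ and they differ by $O(t^{-2\rho})$, so $\hat U\asymp U$ there. Define $Q=\sum_lQ_l$, where

$$
Q_l(\boldsymbol t)=\int_0^1\phi^{\rho-1}\prod_{j\ne l}f\big(\phi^{1/2}(t_j-t_l)\big)\,d\phi
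\asymp\mathbb E\Big[\Big(1+\sum_{j\ne l}\hat\omega_j(t_j-t_l)^2\Big)^{-\rho}\prod_{j\ne l}\hat\omega_j^{1/2}\Big].
$$

The comparison follows from (5.5), and it implies

$$
Q(\kappa\boldsymbol t)\le C(1\vee\kappa^{-2\rho})\,Q(\boldsymbol t),\qquad\kappa>0.\tag{5.9}
$$

The next lemma removes the error scale of one group, whatever the positions of the others. In its statement the expectations are over $\lambda$ and $\omega$ only.

**Lemma 5.2.** *Under (2.5) there is a bounded function $\eta$ on $(0,\infty]$, with $\eta(\delta)\to0$ as $\delta\to0$, such that*

$$
\int_0^1\phi^{\rho-3/2}F(\phi)\,\mathbb E\big[\chi(\lambda)\psi(\phi\hat\omega\wedge\lambda,v);\lambda\le\delta\big]d\phi\le\eta(\delta)\int_0^1\phi^{\rho-3/2}F(\phi)\,\mathbb E\psi(\phi\hat\omega,v)\,d\phi
$$

*for every $v\in\mathbb R$ and every nonincreasing $F\ge0$.*

*Proof.* Writing $F$ as an integral of indicators of its level sets, it suffices to treat $F=\mathbf 1_{(0,\sigma^{-2})}$ with $\sigma\ge1$. The integral on the right is then $\asymp\sigma^{-2\rho}\hat U(|v|/\sigma)$. For $\phi<\sigma^{-2}$,

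$$
\psi(\phi\hat\omega\wedge\lambda,v)\le\psi(\phi\hat\omega,v)+\psi(\lambda,v)\mathbf 1\{\lambda\le\sigma^{-2}\}.
$$

The first term contributes $\mathbb E[\chi(\lambda);\lambda\le\delta]$ times the integral on the right. The second contributes at most

$$
C\sigma^{1-2\rho}\,\mathbb E\big[\lambda^{n/2}e^{-\lambda v^2};\lambda\le\delta\wedge\sigma^{-2}\big]=C\sigma^{-2\rho}\int_0^\infty e^{-x}\sigma B(t_x)\,dx,
$$

where $t_x=\max(|v|/\sqrt x,\ \sigma,\ \delta^{-1/2})$.

Let $\eta_0(\delta)$ be the supremum of the left side of (2.5) over $t\ge1\vee\delta^{-1/2}$. It is bounded and tends to zero with $\delta$. Since $t_x/\sigma\ge1$,

$$
\sigma B(t_x)\le\eta_0(\delta)U(t_x/\sigma)\le C\eta_0(\delta)\,\hat U\Big(\frac{|v|}{\sigma\sqrt x}\Big)\le C\eta_0(\delta)(1\vee x)^\rho\,\hat U(|v|/\sigma).
$$

Integrating over $x$ proves the lemma with $\eta(\delta)=\mathbb E[\chi(\lambda);\lambda\le\delta]+C\eta_0(\delta)$. ∎

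**Part (i).** *Step 1: a lower bound for the normalizing constant.* Choose $K\ge1$ with $\Pi_\omega([1,K])\ge\frac12\Pi_\omega([1,\infty))$, and fix $l$. Restrict to $\tau\in[1,2]$, $\phi\le1$, all $\lambda_j\in I$, $\omega_l\in I$, and $\omega_j\le K$ for $j\ne l$. Then $h_j\asymp\phi\hat\omega_j$ and $h_l\asymp\phi$. Taking $\alpha=t_l$ in $R$ gives

$$
L\ge c\prod_{j\ne l}\psi\big(\phi\hat\omega_j,C(t_j-t_l)\big).
$$

Given $\hat\omega_j$, the event $\{\omega_j\le K\}$ has prior probability at least $1/2$. Hence $\mathbb EL\ge cQ_l(C\boldsymbol t)$ for each $l$, and (5.9) yields

$$
\mathbb EL\ge cQ(\boldsymbol t).\tag{5.10}
$$

*Step 2: a pointwise upper bound.* Let $h_j^0=w_j\wedge\lambda_j$, so that $c(\tau\wedge1)h_j^0\le h_j\le C(\tau\vee1)h_j^0$. Let $l$ maximize $h_j^0$. For every $\alpha$ and $j\ne l$,

$$
h_j^0(t_j-\alpha)^2+h_l^0(t_l-\alpha)^2\ge\tfrac12h_j^0(t_j-t_l)^2.
$$

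Therefore $R(h,\boldsymbol t)\ge c(\tau\wedge1)\sum_{j\ne l}h_j^0(t_j-t_l)^2$.

Write $h_j^0=(\phi\hat\omega_j\wedge\lambda_j)\,\xi_j$, where $\xi_j=1\vee(h_j^0/\phi)\le1\vee\omega_j$. Since $\xi_l$ is the largest of these factors,

$$
\prod_{j\ne l}\xi_j^{1/2}\le\prod_j\xi_j^{(m-1)/(2m)}\le\prod_j(1\vee\omega_j)^q .
$$

By (5.4), $\ell(s)e^{-c|s|}\le Cs_l^q\prod_{j\ne l}\chi(s_j)$. Also $\chi(s_j)\le\tau^q(1+\tau)^C\chi(\lambda_j)$. Insert these bounds and the first inequality of (5.4) into Lemma 5.1, and sum over the possible values of $l$. With $\kappa=c(\tau\wedge1)^{1/2}$, this gives

$$
L\le C\tau^{mq}(1+\tau)^C\Big[\prod_j(1\vee\omega_j)^q\Big]\sum_l\lambda_l^q\prod_{j\ne l}\chi(\lambda_j)\,\psi\big(\phi\hat\omega_j\wedge\lambda_j,\kappa(t_j-t_l)\big).\tag{5.11}
$$

*Step 3: integration.* Fix $\tau$ and integrate (5.11) over $\{\lambda_i\le\delta\}$. The factor in square brackets costs only a constant, since $\mathbb E[(1\vee\omega)^q\mid\hat\omega]\le C$.

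Each factor $\psi$, divided by $\phi^{1/2}$, is nonincreasing in $\phi$. For nonincreasing $F\ge0$,

$$
\int_1^\infty\phi^{\rho-1}e^{-c\phi}F(\phi)\,d\phi\le CF(1)\le C\int_0^1\phi^{\rho-1}F(\phi)\,d\phi .
$$

We may therefore replace the Gamma density of $\phi$ by $C\phi^{a_\phi-1}\mathbf 1\{\phi\le1\}$.

For each $l$, apply Lemma 5.2 in turn to the groups $j\ne l$, with $\delta$ for $j=i$ and with $\infty$ for the others. At each application, $F$ is the product of the other $m-2$ averaged factors divided by $\phi^{(m-2)/2}$. It is nonincreasing whether or not those factors have already been replaced. The powers match because $a_\phi-1+(m-2)/2=\rho-3/2$. When $l=i$, the restriction on $\lambda_i$ gives instead the factor $\mathbb E[\lambda^q;\lambda\le\delta]$.

The integral that remains is $Q_l(\kappa\boldsymbol t)$. By (5.9),

$$
\mathbb E[L;\lambda_i\le\delta\mid\tau]\le\eta_1(\delta)\,\tau^{mq-\rho}(1+\tau)^CQ(\boldsymbol t),
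$$

where $\eta_1$ is bounded and tends to zero with $\delta$. Replace $\delta$ by $\delta/\tau$ and use (5.10) to obtain

$$
\sup_{\boldsymbol t}P(s_i\le\delta\mid\boldsymbol y+\boldsymbol t)\le C\,\mathbb E\big[\eta_1(\delta/\tau)\,\tau^{mq-\rho}(1+\tau)^C\big].
$$

Since $a_\tau+mq>\rho$, dominated convergence proves (2.6).

*Step 4: the limits (2.7).* Given $\boldsymbol\beta$, the random effects and the local scales, $\tau$ is Gamma with shape $a_\tau+\frac12\sum_jn_j$ and rate at least $\frac12n_i\lambda_i(d_i-u_i)^2$. Likewise, $\phi$ is Gamma with shape $a_\phi+m/2$ and rate at least $\frac12\omega_iu_i^2$. Hence

$$
V=n_is_i(d_i-u_i)^2+w_iu_i^2
$$

has posterior mean at most $C$, uniformly in $\boldsymbol t$. Minimizing over $u_i$ gives $V\ge h_id_i^2$. On $\{s_i>\delta\}$, each event in (2.7) therefore implies $V\ge(1-\epsilon)\delta K^2$. So each has probability at most

$$
P(s_i\le\delta\mid\boldsymbol y+\boldsymbol t)+\frac{C}{\delta K^2}.
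$$

Let $K\to\infty$ and then $\delta\to0$.

**Part (ii).** Assume (2.6). There is then a fixed $\delta>0$ such that $\mathbb EL\le2\mathbb E[L;\min_js_j>\delta]$ for all $\boldsymbol t$. On this event, $c(w_j\wedge1)\le h_j\le C(1+|s|)(w_j\wedge1)$. Repeating Step 2 with $h_j^0=w_j\wedge1$ gives

$$
L\le C\Big[\prod_j(1\vee\omega_j)^q\Big]\sum_l\prod_{j\ne l}\psi\big(\phi\hat\omega_j\wedge1,c(t_j-t_l)\big).
$$

Remove the bracket and restrict to $\phi\le1$ as at the start of Step 3. Neither operation uses (2.5). Together with (5.9), this yields $\mathbb EL\le CQ(\boldsymbol t)$.

Take a group $i$ of size $n$ and $1\le\sigma\le t$. Set $t_i=-t$ and $t_j=j\sigma$ for $j\ne i$. Restrict to $\lambda_i\le t^{-2}$, $\tau\in[1,2]$ and $\phi\in[\sigma^{-2},2\sigma^{-2}]$, with all other local scales in $I$. Then $h_i\asymp\lambda_i$, $h_j\asymp\sigma^{-2}$ for $j\ne i$, and $R(h,\boldsymbol t)\le C$. Thus $L\ge c\sigma^{2-m}\lambda_i^{n/2}$. The interval for $\phi$ has prior probability $\asymp\sigma^{-2a_\phi}$, so

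$$
P(s_i\le2t^{-2}\mid\boldsymbol y+\boldsymbol t)\ge\frac{c\,\sigma^{1-2\rho}B(t)}{Q(\boldsymbol t)}.\tag{5.12}
$$

In every $Q_l$, all the distances $|t_j-t_l|$ are at least $\sigma$, and one of them is at least $t$. Since $f$ is even and decreasing on $[0,\infty)$,

$$
Q(\boldsymbol t)\le m\sigma^{-2\rho}\int_0^{\sigma^2}x^{\rho-1}f(\sqrt x)^{m-2}f(\sqrt x\,t/\sigma)\,dx.\tag{5.13}
$$

As $f\le1$, the integral over $(0,1)$ is at most $CU(t/\sigma)$. The moment assumption gives $f(v)\le Cv^{-1-2b}$, and $(m-2)(\frac12+b)>m/2\ge\rho$. So the integral over $(1,\sigma^2)$ is at most $Cf(t/\sigma)\le CU(t/\sigma)$.

The right side of (5.12) is therefore at least $c\,\sigma B(t)/U(t/\sigma)$. By (2.6), the left side tends to zero uniformly in $\sigma$. This proves (2.5).

**Part (iii).** For $\sigma=1$, the argument based on (5.12) and (5.13) needs no moment assumption. So (2.6) implies $B=o(U)$. Since $B_i\le B$ on $[1,\infty)$, this is equivalent to (2.3) for all $i$. In view of part (i), it remains to show that $B=o(U)$ implies (2.5).

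Let $x\pi(x)$ be nondecreasing on $(0,x_0]$, and put $\zeta(x)=(x\wedge x_0)\,\pi(x\wedge x_0)$. The function

$$
D(t)=\int_0^\infty x^{-1/2}(1+x)^{-\rho}\,\zeta(x/t^2)\,dx
$$

is nonincreasing. The substitution $x=\omega t^2$ on $\{\omega\le x_0\}$ gives $|tU(t)-D(t)|\le Ct^{1-2\rho}$. We also have $tU(t)\ge ct^{1-2\rho}$ for $t\ge1$. Hence $tU(t)\asymp D(t)+t^{1-2\rho}$ on $[1,\infty)$, and the right side is nonincreasing.

It follows that $U(t/\sigma)\ge c\,\sigma U(t)$ for $1\le\sigma\le t$. The supremum in (2.5) is then at most $CB(t)/U(t)$, which tends to zero. ∎
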